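# Balanced Dynamic Barriers: Finite Length and an $o(t^{-2})$ KKT Rate for Bounded Trajectories of Tame Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic barrier gradient descent minimizes a loss $f$ subject to $g\le c$, or over the minimizers of $g$. Gong, Liu and Liu showed that its continuous-time flow reduces a KKT score at rate $O(1/t)$ if the multipliers stay bounded. Their rates are slower in the lexicographic case, where the multipliers typically diverge. We introduce *balanced* barriers, obtained by clipping a given barrier to an explicit interval. For $C^1$ losses definable in an o-minimal structure, every trajectory of the resulting flow that stays in a ball of radius $R$ has length at most $NR$. Hence it converges, and its best KKT score up to time $t$ is $o(t^{-2})$. This needs no multiplier bound, constraint qualification or knowledge of $\min g$. At critical points of $g$, the flow and the score are defined through limiting normal vectors. For polynomial losses, $N$ depends only on the dimension and the degree. Without definability or boundedness, the same barriers give the rate $O(t^{-2/3})$ when $f$ is Lipschitz and bounded below. No rule for choosing the multipliers improves either exponent in the worst case.

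## 1 Introduction

Learning problems often rank two losses: a main loss $g$ must be small, and a secondary loss $f$ should be reduced as far as this allows. The dynamic barrier method of Gong, Liu and Liu (2021) moves along $-(\nabla f+\lambda_t\nabla g)$. It chooses $\lambda_t$ so that the constraint violation decreases at a rate prescribed by a barrier function $\phi$.

Their main result, Theorem 3.2, states that the penalty $P_\mu=f+\mu[g-c]_+$ satisfies

$$\frac{d}{dt}P_\mu(\theta_t)\le -K_{\mu-\lambda_t}(\theta_t,\lambda_t),\tag{1}$$

where $K$ is a KKT score. This certifies descent only while $\lambda_t\le\mu$ at infeasible points, so the resulting $O(1/t)$ rate requires bounded multipliers. In lexicographic optimization $\nabla g$ vanishes at every solution, and this requirement usually fails. Their rate for that case is slower than $1/t$, and their description of the limit assumes that the trajectory converges.

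We remove the multiplier from (1) by choosing the barrier differently. Our results for the new barriers are as follows.

- **A descent inequality with no multiplier.** For definable $C^1$ losses on a ball of radius $R$, there is a penalty $\Pi(g,f)$ with values in $[0,NR]$ that decreases at least as fast as the trajectory moves (Theorem 3.4). Its decrease controls $\sqrt K$, whereas (1) controls $K$.
- **Convergence and a faster rate.** For such losses, every bounded trajectory converges and its best score is $o(t^{-2})$ (Corollary 3.5). If the limit is critical for $g$, and $g$ is $C^2$ with a local error bound there, the limit satisfies the lexicographic KKT condition (Proposition 3.6).
- **Optimal exponents.** For arbitrary $C^1$ losses with $f$ Lipschitz and bounded below, trajectories exist for all time and the rate is $O(t^{-2/3})$. Both exponents, $2$ and $2/3$, are optimal among all multiplier rules (Propositions 3.7 and 3.8).
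- **Discrete steps.** In the lexicographic case with Lipschitz gradients, the length bound also holds for explicit steps below a computable threshold (Proposition 3.9).

The design principle is to let $f$ increase only when $\lambda\|\nabla f+\lambda\nabla g\|$ equals a fixed constant. At such points, a smaller residual means a larger multiplier. This lets us compare the trajectory with a definable surface of least residual, on which we apply Green's formula.

## 2 Background

**The dynamic barrier flow.** Throughout, $f,g\in C^1(\mathbb R^d)$ and $c\in\mathbb R$. We consider

$$\min_\theta f(\theta)\quad\text{s.t.}\quad g(\theta)\le c .$$

Lexicographic optimization is the case $c=g^*:=\inf g>-\infty$. Our construction only needs some $c\le g^*$ in this case, and we call any such choice *lexicographic*.

Given a barrier $\phi$, the flow of Gong et al. (2021) is $\dot\theta_t=-V(\theta_t)$, where

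$$V(\theta)=\arg\min_v\big\{\|\nabla f(\theta)-v\|^2:\ \nabla g(\theta)^\top v\ge\phi(\theta)\big\}=\nabla f(\theta)+\lambda(\theta)\nabla g(\theta).\tag{2}$$

Here $\lambda=[\phi-\nabla f^\top\nabla g]_+/\|\nabla g\|^2$. Where $\nabla g=0$ and $\phi\le0$ we set $\lambda=0$. They impose the sign condition $\operatorname{sign}\phi=\operatorname{sign}(g-c)$, and their default barrier has the form $\phi_0=\min\{\alpha(g-c),\beta_0\|\nabla g\|^2\}$. Their KKT score is

$$K_\nu(\theta,\lambda)=\|\nabla f+\lambda\nabla g\|^2+\nu[\phi]_++\lambda[-\phi]_+ .\tag{3}$$

**Tame losses.** Fix an o-minimal structure on the real field. We call its sets and maps *definable*, or *tame*. One such structure contains all semialgebraic functions, $\exp$, $\log$, and the restrictions of real analytic functions to compact balls. It therefore contains squared and cross-entropy losses of networks with sigmoid, tanh or softplus activations.

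Sets described by first-order formulas in definable sets are definable. We also use the following facts. For (O1)–(O4), see van den Dries (1998), van den Dries and Miller (1996), and Kurdyka (1998).

- **(O1) Choice.** A definable family of nonempty sets has a definable selection.
- **(O2) Cells.** The domain of a definable map splits into finitely many $C^2$ cells on which the map is $C^2$. A bounded cell in the $(r,s)$-plane is a point, an open vertical segment, a graph $\{r\in I,\ s=h(r)\}$, or a band $\{r\in I,\ h_0(r)<s<h_1(r)\}$. Here $I$ is an open interval and $h,h_0,h_1$ are $C^2$. For a definable family of maps, the cells can be chosen definably in the parameter and bounded in number.
- **(O3) Uniform finiteness.** The sets in a definable family have a bounded number of connected components.
- **(O4) Critical values.** A definable $C^1$ function on an open set has finitely many critical values.
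- **(O5) Thom stratification** (Loi, 1997). If $g$ is definable and $C^1$ on an open set, that set splits into finitely many definable $C^1$ submanifolds, on each of which $g$ has constant rank, with the following property. If $\theta_j\in S'$ converge to $\theta\in S$ and $\ker d(g|_{S'})(\theta_j)$ converge to a subspace $T$, then $\ker d(g|_S)(\theta)\subseteq T$.

## 3 Balanced Dynamic Barriers

### 3.1 The Barrier and Its Flow

Fix $\beta>0$ and let $U=\{g>c,\ \nabla g\ne0\}$. Where $\nabla g\neq0$, put $\lambda^\circ=[-\nabla f^\top\nabla g]_+/\|\nabla g\|^2$. This is the least nonnegative multiplier for which $g$ does not increase.

The function $\lambda\mapsto\lambda\|\nabla f+\lambda\nabla g\|$ is strictly increasing and unbounded on $[\lambda^\circ,\infty)$. Hence the following functions are well defined and continuous on $U$:

$$\begin{aligned}\lambda^-&=\min\{\lambda\ge\lambda^\circ:\ \lambda\|\nabla f+\lambda\nabla g\|\ge\beta\},\\ \lambda^+&=\max\{\lambda^-,\ \|\nabla f\|/\|\nabla g\|\},\\ \phi^\pm&=\nabla g^\top(\nabla f+\lambda^\pm\nabla g).\end{aligned}\tag{4}$$

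Computing them takes three inner products and one scalar quartic equation. They satisfy $0\le\phi^-\le\phi^+$, and $\phi^+>0$ by identity (9) below.

**Definition 3.1.** A barrier $\phi$ is *balanced* if

1) on $U$, it is continuous and positive, and $\phi^-\le\phi\le\phi^+$;

2) $\phi=0$ at all other points with $g\ge c$;

3) $\phi=g-c-\|\nabla f\|\|\nabla g\|$ where $g<c$, so that $V=\nabla f$ there.

On $U$ one may take $\phi=\phi^+$. One may also clip any continuous positive barrier, for example $\phi=\min\{\max\{\phi_0,\phi^-\},\phi^+\}$. A balanced barrier satisfies the sign condition except at infeasible critical points of $g$, where a positive barrier would make (2) infeasible.

The field $V$ can be discontinuous, so we use its standard convex regularization. Define

$$\mathcal V(\theta)=\operatorname{conv}\{\lim_j V(\theta_j):\theta_j\to\theta\},\qquad \mathcal C(\theta)=\{\lim_j\lambda_j\nabla g(\theta_j):\theta_j\to\theta,\ \lambda_j\ge0\}.$$

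If $\nabla g(\theta)\neq0$, then $\mathcal C(\theta)$ is the ray through $\nabla g(\theta)$. A *trajectory* is a locally absolutely continuous curve with $v_t:=-\dot\theta_t\in\mathcal V(\theta_t)$ for almost every $t$. Every solution of $\dot\theta_t=-V(\theta_t)$ is a trajectory. We do not claim uniqueness, and our results hold for every trajectory.

**Proposition 3.2.** *Let $\phi$ be balanced.*

*1) On $U$, with $v=V(\theta)$, we have $\nabla g^\top v=\phi$ and $\lambda\|v\|\ge\beta$. Moreover, at least one of the following holds:*

$$\text{(A)}\ \ \lambda\|\nabla g\|\le\|\nabla f\|\ \text{ and }\ \nabla f^\top v\ge\tfrac12\|v\|^2;\qquad\text{(B)}\ \ \lambda\|v\|=\beta\ \text{ and }\ \lambda\phi\ge\tfrac12\|v\|^2 .$$

*2) Everywhere, $\|V-\nabla f\|\le\|\nabla f\|+\sqrt{\beta\|\nabla g\|}$.*

*3) A trajectory starts from every point, and it can be continued as long as it stays bounded.*

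*4) For almost every $t$, we have $v_t\in\nabla f(\theta_t)+\operatorname{conv}\mathcal C(\theta_t)$, with $v_t=V(\theta_t)$ if $\nabla g(\theta_t)\ne0$ or $g(\theta_t)<c$, and*

$$\frac d{dt}[g(\theta_t)-c]_+=-[\phi(\theta_t)]_+ .\tag{5}$$

Thus the violation never increases. In particular, if $\{g\le\max(c,g(\theta_0))\}$ is bounded, trajectories from $\theta_0$ are bounded and exist for all time.

We measure stationarity by

$$E_t=\|v_t\|+\|\nabla g(\theta_t)\|\,\mathbf 1\{g(\theta_t)>c\}.$$

Unlike (3), this residual cannot be reduced just by making the barrier small. Write $\lambda_t=\lambda(\theta_t)$, and let $K_\nu(t)$ be (3) with first term $\|v_t\|^2$. On solutions of $\dot\theta_t=-V(\theta_t)$, this is exactly $K_\nu(\theta_t,\lambda_t)$. On other trajectories it differs, for almost every $t$, only where $\nabla g=0$. There a vector of $\operatorname{conv}\mathcal C(\theta_t)$ replaces $\lambda_t\nabla g$.

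The last term of (3) vanishes, since $\lambda=0$ where $g<c$. Also $\phi\le\|\nabla g\|\|v\|$ on $U$. Hence, for $\nu\ge0$,

$$K_\nu(t)\le(1+\nu)E_t^2 .\tag{6}$$

If the score is evaluated with $\phi_0$ instead, the same bound holds with the factor $1+\nu\beta_0$.

### 3.2 Descent Without Bounded Multipliers

**Assumption 3.3.** The restrictions of $f$ and $g$ to an open set $\Omega$ are definable, $B\subset\Omega$ is a closed ball of radius $R$, and $\phi$ is balanced.

**Theorem 3.4.** *Under Assumption 3.3, there are a constant $N$ and a function $\Pi:\mathbb R^2\to[0,NR]$ such that every trajectory in $B$ satisfies, for all $t_1\le t_2$,*

$$\Pi\big(g(\theta_{t_2}),f(\theta_{t_2})\big)-\Pi\big(g(\theta_{t_1}),f(\theta_{t_1})\big)\le-\int_{t_1}^{t_2}\|v_t\|\,dt .\tag{7}$$

*The constant $N$ is independent of $B$, $c$, $\beta$ and $\phi$. One $N$ serves for all members of a definable family of pairs $(f,g)$. In particular, for polynomials of degree at most $D$, it depends only on $d$ and $D$.*

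Like $P_\mu$, the penalty $\Pi$ depends on $\theta$ only through the two loss values. It is used only in the analysis.

**Corollary 3.5.** *Under Assumption 3.3, let $(\theta_t)_{t\ge0}$ be a trajectory in $B$. Put*

$$H=\max_B\big(\|\nabla f\|+\sqrt{\beta\|\nabla g\|}\big),\qquad C=(1+H/\beta)NR .$$

*1) The trajectory has length at most $NR$ and converges to a point $\theta_\infty$.*

*2) We have $\int_0^\infty E_t\,dt\le C$. Hence the total time during which $E_t>\varepsilon$ is at most $C/\varepsilon$.*

*3) For every $\nu\ge0$ and $t>0$,*

$$\operatorname*{ess\,inf}_{\tau\in[0,t]}K_\nu(\tau)\le(1+\nu)\operatorname*{ess\,inf}_{\tau\in[0,t]}E_\tau^2\le\frac{(1+\nu)C^2}{t^2}.\tag{8}$$

*Both infima are $o(t^{-2})$ as $t\to\infty$.*

**Proposition 3.6.** *In Corollary 3.5, $-\nabla f(\theta_\infty)\in\operatorname{conv}\mathcal C(\theta_\infty)$. Moreover:*

*1) If $\nabla g(\theta_\infty)\ne0$, the trajectory becomes feasible in finite time and $\theta_\infty$ is a KKT point. In the lexicographic case we always have $\nabla g(\theta_\infty)=0$.*

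*2) Suppose $\nabla g(\theta_\infty)=0$. Suppose also that near $\theta_\infty$ the function $g$ is $C^2$ and $\operatorname{dist}(\theta,\{\nabla g=0\})\le\kappa\|\nabla g(\theta)\|$ for some $\kappa$. Then the lexicographic KKT condition holds: for some $w\in\mathbb R^d$,*

$$\nabla f(\theta_\infty)+\nabla^2g(\theta_\infty)w=0 .$$

Proposition 3.8 of Gong et al. (2021) reaches the last conclusion by assuming that $\theta_t$ converges, that $v_t\to0$, and that $\nabla^2g$ has constant rank near the limit. Constant rank implies our error bound, by the rank theorem applied to $\nabla g$. The converse fails for $g=(\|\theta\|^2-1)^2$ near the unit sphere when $d\ge2$.

### 3.3 General Losses and Optimality of the Rates

Balanced barriers also have a guarantee without Assumption 3.3.

**Proposition 3.7.** *Let $\phi$ be balanced, $\|\nabla f\|\le G$ and $\inf f>-\infty$. Put $\Delta_f=f(\theta_0)-\inf f$ and $\Delta_g=[g(\theta_0)-\max(c,\inf g)]_+$. Then every trajectory extends to $[0,\infty)$, and*

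$$\operatorname*{ess\,inf}_{\tau\in[0,t]}E_\tau\le\delta_t\Big(1+\frac{G+\delta_t}\beta\Big),\qquad\delta_t=\max\Big\{\Big(\frac{4\Delta_f}t\Big)^{1/2},\Big(\frac{4\beta\Delta_g}t\Big)^{1/3}\Big\}.$$

For comparison, take $\phi=\beta_0\|\nabla g\|^\tau$ in Proposition 3.7 of Gong et al. (2021). It gives $O(t^{-(1-1/\tau)})$ for $\|v\|^2$ and $O(t^{-2/\tau})$ for $\|\nabla g\|^2$, so its best common exponent is $2/3$. We obtain this exponent without assuming a bound on $\nabla g$ or the existence of the flow.

For the lower bounds, call a locally absolutely continuous curve a *multiplier flow* if $v_t=-\dot\theta_t\in\nabla f(\theta_t)+\operatorname{conv}\mathcal C(\theta_t)$ almost everywhere. This covers every barrier, including those that depend on time or history.

**Proposition 3.8.** *Consider the lexicographic case in $\mathbb R^2$.*

*1) For every $\eta>0$ there are polynomial losses, a starting point and a constant $a>0$ such that every multiplier flow has $E_t^2\ge\|v_t\|^2\ge a(1+t)^{-2-\eta}$ for almost every $t$. Those flows along which $g$ does not increase are bounded.*

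*2) For every $\varepsilon\in(0,1/4]$ there are smooth losses and a starting point such that every multiplier flow has $E_t>\varepsilon$ for almost every $t\le1/(24\varepsilon^3)$. The quantities $G,\Delta_f,\Delta_g$ and the Lipschitz constants of both gradients are bounded by an absolute constant.*

### 3.4 Discrete Steps

**Proposition 3.9.** *Under Assumption 3.3, consider the lexicographic case. Let $\nabla f,\nabla g$ be Lipschitz on $B$ with constants $L_f,L_g>0$. While $\nabla g(\theta_k)\ne0$, let $v_k=V(\theta_k)$, $\lambda_k=\lambda(\theta_k)$ and*

$$\theta_{k+1}=\theta_k-\eta_kv_k,\qquad0<\eta_k\le\min\Big\{\frac1{4(L_f+\lambda_kL_g)},\ \frac{\phi(\theta_k)}{L_g\|v_k\|^2}\Big\}.$$

*If the iterates stay in $B$, then $g(\theta_k)$ strictly decreases and $\sum_k\|\theta_{k+1}-\theta_k\|\le NR$. Moreover, with $C$ as in Corollary 3.5,*

$$\min_{j<k}\big(\|v_j\|+\|\nabla g(\theta_j)\|\big)\le\frac C{\sum_{j<k}\eta_j}.$$

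So the iterates stop or converge. The steps may be summable, and we claim no rate in terms of $k$ alone.

### 3.5 Related Works

**Barrier and bilevel methods.** The framework (2) and the score (3) are due to Gong et al. (2021). The safe gradient flow of Allibhoy and Cortés (2024) uses a similar subproblem with a linear barrier.

Cao et al. (2025) analyze the discrete method for smooth losses with bounded $\nabla f$. They obtain the joint rate $O(k^{-1/2})$ for $\|v\|^2$ and $\|\nabla g\|^2$. They also use an error bound to pass to the Hessian form of the KKT condition, and Proposition 3.6(2) follows that idea. Ahmadi et al. (2026) and Cortild et al. (2026) treat stochastic gradients, and Merchav and Sabach (2026) treat a convex lower level. These works give dimension-free iteration counts for approximate stationarity. Our main theorem concerns the flow and its convergence to a point, and its constant depends on the dimension.

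Two ingredients of (4) have precedents. Tolerances that shrink as the penalty weight grows are classical in augmented Lagrangian methods (Conn et al., 1991). Combining normalized gradients, as the multiplier $\|\nabla f\|/\|\nabla g\|$ does, underlies the method of Chen et al. (2023).

**Tame dynamics.** Kurdyka (1998) proved finite length for bounded definable gradient trajectories. Comparing a trajectory with a curve of least gradient norm, the *talweg*, is developed there and by D'Acunto and Kurdyka (2021) and Bolte et al. (2010). Related results cover sweeping processes (Daniilidis and Drusvyatskiy, 2017), gradient descent (Josz, 2023), and constrained methods under qualification conditions (Bolte and Pauwels, 2016). Our Lemma 5.2 is the classical talweg argument, combined with a projection argument in the style of Bolte et al. (2007).

For an accuracy $\varepsilon$ fixed in advance, uniform talweg bounds also apply to the gradient flow of $f+g/\varepsilon$. That flow may increase $g$, and its limit is only guaranteed to be stationary for the penalized loss. A barrier flow has a state-dependent multiplier that need be neither bounded nor monotone. Lemmas 5.1 and 5.3 handle this.

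## 4 Conclusion

For tame $C^1$ losses, bounded trajectories of a balanced barrier converge and attain the optimal KKT exponent, however large the multipliers become. We have not estimated $N$, and we make no claim about the unclipped barrier $\phi_0$. Nonsmooth losses and iteration counts for the discrete method are not covered.

## 5 Proofs

We repeatedly use one elementary fact. If $\gamma$ is absolutely continuous and $S$ is a $C^1$ submanifold, then $\dot\gamma_t$ is tangent to $S$ for almost every $t$ with $\gamma_t\in S$. Indeed, this holds at every differentiability time that is not isolated in $\gamma^{-1}(S)$. In particular, an absolutely continuous function has derivative zero almost everywhere on each of its level sets.

### 5.1 Proof of Proposition 3.2

*Proof of Proposition 3.2.* 1) For any $v=\nabla f+\lambda\nabla g$,

$$2\nabla f^\top v-\|v\|^2=\|\nabla f\|^2-\lambda^2\|\nabla g\|^2=\|v\|^2-2\lambda\nabla g^\top v .\tag{9}$$

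On $U$, the inequalities $\phi^-\le\phi\le\phi^+$ give $0<\lambda^-\le\lambda\le\lambda^+$. Thus $\nabla g^\top v=\phi$, and $\lambda\|v\|\ge\beta$ by monotonicity.

If $\lambda\|\nabla g\|\le\|\nabla f\|$, then (9) gives (A). Otherwise $\lambda>\|\nabla f\|/\|\nabla g\|\ge\lambda^\circ$, which forces $\lambda=\lambda^+=\lambda^->\lambda^\circ$. Minimality of $\lambda^-$ then gives $\lambda\|v\|=\beta$, and (9) gives the rest of (B).

2) On $U$, let $\bar\lambda=(\|\nabla f\|+\sqrt{\beta\|\nabla g\|})/\|\nabla g\|$. Then $\bar\lambda\ge\|\nabla f\|/\|\nabla g\|\ge\lambda^\circ$, and

$$\bar\lambda\|\nabla f+\bar\lambda\nabla g\|\ge\sqrt{\beta/\|\nabla g\|}\,\sqrt{\beta\|\nabla g\|}=\beta .$$

Hence $\lambda\le\lambda^+\le\bar\lambda$. Outside $U$ the multiplier is $0$ or $\lambda^\circ$, so $\|V-\nabla f\|\le\|\nabla f\|$.

3) By 2), $V$ is locally bounded. Hence $\mathcal V$ is upper semicontinuous with nonempty compact convex values. Such an inclusion has local solutions, and these extend until they leave every compact set (Filippov, 1988, §7).

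4) The inclusion $\mathcal V\subseteq\nabla f+\operatorname{conv}\mathcal C$ follows from (2). On the open sets $U$ and $\{g<c\}$, the field $V$ is continuous, so $\mathcal V=\{V\}$.

For almost every $t$ with $g(\theta_t)=c$, we have $\nabla g^\top v_t=0$. If also $\nabla g\ne0$, then $v_t=\nabla f+\lambda\nabla g$ for some $\lambda\ge0$. These two relations give $\lambda=\lambda^\circ$, so $v_t=V(\theta_t)$.

Finally, the left side of (5) is $-\phi$ on $U$ and zero almost everywhere else. $\square$

### 5.2 Proof of Theorem 3.4

Call a constant *uniform* if it depends only on a definable family containing $(f,g)|_\Omega$. We treat the center and radius of $B$, the numbers $c,\beta$, and the auxiliary numbers below as further parameters of the family. None of the definable objects below involves $\phi$.

Let $\Sigma$ be the set of critical values of $g|_\Omega$. By (O3) and (O4), its cardinality is uniformly bounded. Along a curve $\theta_t$ we write

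$$z_t=(r_t,s_t)=(g(\theta_t),f(\theta_t)).$$

*Proof of Theorem 3.4.* A *chain* is a finite sequence of trajectories in $B$, each defined on a compact interval, such that each starts with the values of $(g,f)$ at which the previous one ends. Concatenate the time intervals. Then $\theta_t$ may jump finitely often, but $z_t$ is absolutely continuous. The *length* of the chain is $\int\|v_t\|dt$. We first bound this length.

By (5), $\max(r_t,c)$ is nonincreasing. So the set $\{t:r_t\le c\}$ is an interval, as is $\{t:r_t=\rho\}$ for each $\rho\in\Sigma$ with $\rho>c$. By Lemma 5.2 below, each of these intervals contributes at most $N_2R$.

The remaining times lie in the initial interval where $r_t>c$, on whose closure $r_t$ is nonincreasing. At these times $r_t\notin\Sigma$, so $\theta_t\in U$ and

$$\dot s_t=-\nabla f^\top v_t,\qquad\dot s_t+\lambda_t\dot r_t=-\|v_t\|^2 .$$

By Proposition 3.2(1), Lemma 5.1 below applies with $u_t=\|v_t\|$ and $\lambda=\lambda_t$: case (A) gives (a), and case (B) gives (b). These times contribute at most $8N_1R$.

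Thus every chain has length at most $NR$, for a uniform $N\ge8N_1+(|\Sigma|+1)N_2$.

Let $\Pi(z)$ be the supremum of the lengths of chains with initial loss values $z$, and let $\Pi(z)=0$ if there is no such chain. Then $0\le\Pi\le NR$. The piece of a trajectory over $[t_1,t_2]$ can be placed before any chain that starts with the values $z_{t_2}$. Therefore

$$\Pi(z_{t_1})\ge\int_{t_1}^{t_2}\|v_t\|dt+\Pi(z_{t_2}),$$

which is (7). $\square$

The lemmas use the following consequence of the area formula. Let $F$ be a $C^1$ map from an open subset of $\mathbb R^k$ into a box $Y\subset\mathbb R^k$, and suppose each fiber of $F$ has at most $M$ connected components. A point with $\det DF\ne0$ is isolated in its fiber, so

$$\int|\det DF|\le M\operatorname{vol}(Y).\tag{10}$$

Apply this with $k=1$ to each coordinate of a curve, and use (O2) and (O3). For a definable family of curves $\gamma$ with values in $B$, not necessarily continuous, we get

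$$\int\|\gamma'\|\le2dMR,\tag{11}$$

where $M$ depends only on the family.

**Lemma 5.1** (Regular levels). *There is a uniform $N_1$ with the following property. Let $\theta_t\in B$ be defined on a compact interval, with $z_t$ absolutely continuous and $r_t$ nonincreasing. Let $u_t\ge0$ be measurable. Suppose that for almost every $t$ with $r_t\notin\Sigma$ there is $\lambda>0$ such that*

$$\|\nabla f(\theta_t)+\lambda\nabla g(\theta_t)\|\le2u_t,\qquad\lambda u_t\ge\beta,\tag{12}$$

*and at least one of the following holds:*

$$\text{(a)}\ \ \dot s_t\le-\tfrac14u_t^2;\qquad\text{(b)}\ \ \lambda u_t=\beta\ \text{ and }\ \dot s_t+\lambda\dot r_t\le-\tfrac14u_t^2 .$$

*Then $\int_{\{r_t\notin\Sigma\}}u_t\,dt\le8N_1R$.*

*Proof.* Let $A=\{(g(\theta),f(\theta)):\theta\in B,\ g(\theta)\notin\Sigma\}$. For $z\in A$, define

$$m(z)=\min\Big\{\max\Big(\|\nabla f(\theta)+\lambda\nabla g(\theta)\|,\frac{2\beta}\lambda\Big):\ \theta\in B,\ (g(\theta),f(\theta))=z,\ \lambda>0\Big\}.$$

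The admissible $\theta$ form a compact set on which $\nabla g\ne0$. So the objective tends to infinity, uniformly in $\theta$, as $\lambda\to0$ or $\lambda\to\infty$. Hence the minimum is attained and positive.

By (O1), choose a definable minimizer $(\Gamma(z),\Lambda(z))$ and put

$$p=\frac{\nabla f(\Gamma)+\Lambda\nabla g(\Gamma)}m,\qquad\text{so that }\|p\|\le1 .$$

On any cell where $\Gamma$ is $C^2$, differentiating $g(\Gamma(r,s))=r$ and $f(\Gamma(r,s))=s$ gives

$$\omega:=p^\top d\Gamma=\frac{ds+\Lambda\,dr}m .\tag{13}$$

Fix a time at which the hypotheses hold. Testing the minimum with $(\theta_t,\lambda)$ and using (12) gives $m(z_t)\le2u_t$. In case (b) we also have

$$\frac{2\beta}{\Lambda(z_t)}\le m(z_t)\le2u_t=\frac{2\beta}\lambda,$$

so $\Lambda(z_t)\ge\lambda$. Since $\dot r_t\le0$ and $\Lambda>0$, both cases give $\dot s_t+\Lambda(z_t)\dot r_t\le-u_t^2/4$. Therefore

$$\begin{aligned}\omega(\dot z_t)&\le-\frac{u_t^2}{4m(z_t)}&&\text{// by (13)}\\&\le-\frac{u_t}8.&&\text{// since }m(z_t)\le2u_t\end{aligned}$$

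The objects $A,\Gamma,p$ can be chosen definably in all parameters. The claim now follows from Lemma 5.3 with $e_t=u_t/8$. $\square$

**Lemma 5.2** (Feasible set and critical levels). *Let $X=B\cap\{g\le c\}$, or let $X=B\cap\{g=\rho\}$ with $\rho>c$. There is a uniform $N_2$ such that every chain in $X$ has length at most $N_2R$.*

*Proof.* In the first case set $\rho=c$. For $\theta\in X$, let $L(\theta)=\operatorname{span}\mathcal C(\theta)$ if $g(\theta)=\rho$, and $L(\theta)=\{0\}$ otherwise. We claim that every absolutely continuous curve $\gamma$ in $X$ satisfies

$$\dot\gamma\perp L(\gamma)\quad\text{almost everywhere.}\tag{14}$$

Take a stratification as in (O5). At almost every time with $g(\gamma)=\rho$, the velocity is tangent to the stratum $S$ containing $\theta=\gamma_t$, and $(g\circ\gamma)'=0$. So $\dot\gamma_t\in\ker d(g|_S)(\theta)$.

Let $\xi=\lim_j\lambda_j\nabla g(\theta_j)\in\mathcal C(\theta)$. After passing to a subsequence, the $\theta_j$ lie in one stratum $S'$, and the spaces $\ker d(g|_{S'})(\theta_j)$ converge to some $T$. The $j$-th space is orthogonal to $\nabla g(\theta_j)$, so $\xi\perp T$. By (O5), $\dot\gamma_t\in T$. This proves (14).

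Let $q(\theta)=\operatorname{dist}(\nabla f(\theta),L(\theta))$, which is definable in all parameters. Along a chain in $X$, Proposition 3.2(4) gives $v_t-\nabla f\in L(\theta_t)$, and (14) gives $v_t\perp L(\theta_t)$. Thus $v_t$ is the projection of $\nabla f$ onto $L(\theta_t)^\perp$, and almost everywhere

$$\|v_t\|=q(\theta_t),\qquad\dot s_t=-\|v_t\|^2 .$$

For $s\in f(X)$, let $\mu(s)=\inf\{q(\theta):\theta\in X,\ f(\theta)=s\}$. For $\delta>0$, use (O1) to choose $\gamma_\delta(s)\in X$ with $f(\gamma_\delta(s))=s$ and $q(\gamma_\delta(s))\le\mu(s)+\delta$. This curve is $C^1$ outside a finite set. By (14), for almost every $s$,

$$1=\nabla f(\gamma_\delta)^\top\gamma_\delta'\le(\mu(s)+\delta)\|\gamma_\delta'\| .$$

Consequently,

$$\begin{aligned}\int\frac{\|v_t\|^2}{\|v_t\|+\delta}\,dt&\le\int\frac{-\dot s_t}{\mu(s_t)+\delta}\,dt&&\text{// since }\mu(s_t)\le\|v_t\|\\&\le\int_{f(X)}\frac{ds}{\mu(s)+\delta}&&\text{// since }s_t\text{ is nonincreasing}\\&\le\int_{f(X)}\|\gamma_\delta'\|\,ds\le N_2R.&&\text{// by (11)}\end{aligned}$$

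Here $N_2$ is uniform and independent of $\delta$. Let $\delta\downarrow0$. $\square$

**Lemma 5.3** (A planar estimate). *Let $A\subset\mathbb R^2$ be bounded and definable. Let $\Gamma:A\to B$ and $p:A\to\mathbb R^d$ be definable, with $\|p\|\le1$. Split $A$ into cells on which both maps are $C^2$, as in (O2), and let $\omega=p^\top d\Gamma$ on each cell. There is a constant $N_1$, depending only on a definable family containing these data, with the following property.*

*Let $z_t=(r_t,s_t)$ be absolutely continuous on a compact interval, with $r_t$ nonincreasing. Let $e_t\ge0$ be measurable, with $\omega(\dot z_t)\le-e_t$ for almost every $t$ such that $z_t\in A$. Then $\int_{\{z_t\in A\}}e_t\,dt\le N_1R$.*

*Proof.* The number of cells is bounded in the family, so it suffices to treat one cell.

On a band between $h_0$ and $h_1$, put $h_\delta=(1-\delta)h_0+\delta h_1$. Consider the one-dimensional cells, the vertical segments in bands, and the graphs of $h_\delta$ for $0<\delta<1$. These arcs form finitely many definable families. By (11), their images under $\Gamma$ have length at most $\ell:=2dMR$, with $M$ depending only on the family.

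On a band, write $\omega=P\,dr+Q\,ds$. Then

$$J:=\partial_rQ-\partial_sP=\sum_{i=1}^d\big(\partial_rp_i\,\partial_s\Gamma_i-\partial_sp_i\,\partial_r\Gamma_i\big).$$

The $i$-th term is the Jacobian determinant of $(p_i,\Gamma_i)$, which takes values in a rectangle of area $4R$. Enlarge $M$ so that it also bounds the number of components of the fibers of these maps. Then (10) gives

$$\iint|J|\,dr\,ds\le4dMR=2\ell .\tag{15}$$

*Points and graphs.* On a point cell, $\dot z_t=0$ and hence $e_t=0$ almost everywhere. On the graph of $h$, we have

$$e_t\le\Big\|\frac d{dr}\Gamma(r,h(r))\Big|_{r=r_t}\Big\|\,|\dot r_t| .$$

Since $r_t$ is monotone, this integrates to at most $\ell$.

*Vertical segments.* Let the cell be $\{\rho\}\times(a,b)$. On the time interval $\{r_t=\rho\}$, let $\tilde s_t$ be $s_t$ clipped to $[a+\delta,b-\delta]$. Almost everywhere, its derivative is $\dot s_t$ when $s_t\in(a+\delta,b-\delta)$ and zero otherwise. Write $\omega=Q(s)\,ds$. The integral of $e_t$ over the times with $s_t\in(a+\delta,b-\delta)$ is at most

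$$-\int Q(\tilde s_t)\dot{\tilde s}_t\,dt\le\int_a^b|Q(s)|\,ds\le\ell .$$

Let $\delta\downarrow0$.

*Bands.* Let the band lie over $I$. Fix a compact interval $I'\subset I$ and $\delta\in(0,1/2)$. The set $T=\{t:r_t\in I'\}$ is a compact interval, which we may assume nonempty. On $T$, let $\tilde s_t$ be $s_t$ clipped to $[h_\delta(r_t),h_{1-\delta}(r_t)]$. The curve $\tilde z_t=(r_t,\tilde s_t)$ is absolutely continuous and stays in a compact subset of the band.

Define the $C^1$ function

$$\Psi(r,s)=\int_{h_\delta(r)}^sQ(r,\sigma)\,d\sigma .$$

Then $|\Psi|\le\ell$ and $\partial_s\Psi=Q$. Using $\partial_rQ=\partial_sP+J$, we obtain

$$\partial_r\Psi(r,s)=P(r,s)-(P+Qh_\delta')(r,h_\delta(r))+\int_{h_\delta(r)}^sJ(r,\sigma)\,d\sigma .$$

Hence $|\partial_r\Psi-P|\le W(r)$, where

$$W(r)=\Big\|\frac d{dr}\Gamma(r,h_\delta(r))\Big\|+\int_{h_0(r)}^{h_1(r)}|J(r,\sigma)|\,d\sigma .$$

By (15), $\int_IW\le3\ell$. Therefore

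$$\begin{aligned}\Big|\int_T\omega(\dot{\tilde z}_t)\,dt\Big|&\le\Big|\int_T\frac d{dt}\Psi(\tilde z_t)\,dt\Big|+\int_TW(r_t)|\dot r_t|\,dt\\&\le2\ell+3\ell.&&\text{// since }r_t\text{ is monotone}\end{aligned}$$

Let $T'=\{t\in T:h_\delta(r_t)<s_t<h_{1-\delta}(r_t)\}$. On $T'$ we have $\tilde z=z$. On $T\setminus T'$, the clipped curve lies on one of two graphs. As in the graph case, each contributes at most $\ell$ in absolute value. Thus

$$\int_{T'}e_t\,dt\le-\int_{T'}\omega(\dot z_t)\,dt\le7\ell .$$

Let $\delta\downarrow0$ and $I'\uparrow I$, and use monotone convergence.

Each cell therefore contributes at most $7\ell=14dMR$. $\square$

### 5.3 Proof of Corollary 3.5

*Proof of Corollary 3.5.* 1) By (7), $\int_0^\infty\|v_t\|dt\le NR$. Hence $\theta_t$ converges.

2) On $U\cap B$, Proposition 3.2 gives $\|\nabla g\|\le H/\lambda\le H\|v\|/\beta$. Outside $U$, the second term of $E_t$ is zero. So $E_t\le(1+H/\beta)\|v_t\|$ almost everywhere. Integrate, and apply Markov's inequality.

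3) The bound (8) follows from 2) and (6). Since $E$ is integrable, we also have

$$\operatorname*{ess\,inf}_{\tau\in[0,t]}E_\tau\le\frac2t\int_{t/2}^\infty E_\tau\,d\tau=o(1/t).\qquad\square$$

### 5.4 Proof of Proposition 3.6

*Proof of Proposition 3.6.* Since $\|v_t\|$ is integrable, there are $t_j\to\infty$ with $v_{t_j}\in\mathcal V(\theta_{t_j})$ and $v_{t_j}\to0$. The graph of $\mathcal V$ is closed, so

$$0\in\mathcal V(\theta_\infty)\subseteq\nabla f(\theta_\infty)+\operatorname{conv}\mathcal C(\theta_\infty).$$

1) Suppose $\nabla g(\theta_\infty)\ne0$. If the trajectory were never feasible, it would eventually stay in $U$. Its speed, which is at least $\beta\|\nabla g\|/H$ there, would then be bounded away from zero. This contradicts finite length. By (5), the trajectory remains feasible once it is feasible.

If $g(\theta_\infty)<c$, then $\mathcal V(\theta_\infty)=\{\nabla f(\theta_\infty)\}$, so $\nabla f(\theta_\infty)=0$. If $g(\theta_\infty)=c$, then $\nabla f+\lambda\nabla g=0$ at $\theta_\infty$ for some $\lambda\ge0$. In both cases the KKT conditions hold. In the lexicographic case every feasible point minimizes $g$, so $\nabla g(\theta_\infty)\ne0$ is impossible.

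2) It suffices to show that $\mathcal C(\theta_\infty)$ lies in the range of $\nabla^2g(\theta_\infty)$. Let $\xi=\lim_j\lambda_j\nabla g(\theta_j)$ with $\theta_j\to\theta_\infty$. Let $y_j$ be a critical point of $g$ nearest to $\theta_j$, so that $y_j\to\theta_\infty$. By the error bound, the vectors $w_j=\lambda_j(\theta_j-y_j)$ are bounded. Moreover,

$$\lambda_j\nabla g(\theta_j)=\Big(\int_0^1\nabla^2g\big(y_j+\tau(\theta_j-y_j)\big)\,d\tau\Big)w_j .$$

Along a subsequence with $w_j\to w$, we get $\xi=\nabla^2g(\theta_\infty)w$. $\square$

### 5.5 Proof of Proposition 3.7

*Proof of Proposition 3.7.* For almost every $t$ with $\theta_t\notin U$, we have $\|v_t-\nabla f\|\le\|\nabla f\|$. Where $\nabla g\ne0$, this holds because the multiplier is $0$ or $\lambda^\circ$. Where $\nabla g=0$, it follows from Proposition 3.2(2) by taking limits and convex combinations. The same inequality holds on $U$ in case (A). It implies $\|v_t\|\le2G$ and $\nabla f^\top v_t\ge\|v_t\|^2/2$.

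In case (B) we have $\lambda_t=\beta/\|v_t\|$. Hence $\|v_t\|^3\le2\beta\phi$, and $\frac d{dt}f=-\|v_t\|^2+\beta\phi/\|v_t\|$.

By (5), $\int[\phi(\theta_t)]_+dt\le\Delta_g$. Thus the bound $\|v_t\|\le2G+(2\beta[\phi]_+)^{1/3}$ is integrable on bounded time intervals. By Proposition 3.2(3), the trajectory extends to $[0,\infty)$.

Let $\delta=\operatorname{ess\,inf}_{[0,t]}\|v_\tau\|$. If $\delta>0$, the estimates above give

$$\frac d{d\tau}f(\theta_\tau)\le-\frac{\delta^2}2+\frac\beta\delta[\phi(\theta_\tau)]_+\quad\text{for almost every }\tau\le t .$$

Integrating yields $\delta^2t/2\le\Delta_f+\beta\Delta_g/\delta$. Hence $\delta\le\delta_t$, which also holds if $\delta=0$.

Finally, on $U$ we have $\|\nabla g\|\le(G+\|v\|)/\lambda\le(G+\|v\|)\|v\|/\beta$. So $E_\tau\le\|v_\tau\|\big(1+(G+\|v_\tau\|)/\beta\big)$, and the claim follows. $\square$

### 5.6 Proof of Proposition 3.8

*Proof of Proposition 3.8.* Write $\theta=(x,y)$.

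1) Take an integer $k\ge2$ with $1/(k-1)\le\eta$. Let $f=x^{2k}/(2k)$, $g=y^2/2$ and $\theta_0=(1,1)$. Every vector in $\mathcal C$ has first coordinate zero, so $\dot x=-x^{2k-1}$. Therefore

$$\|v_t\|^2\ge x_t^{4k-2}=\big(1+(2k-2)t\big)^{-2-1/(k-1)} .$$

If $g$ does not increase, the flow stays in $[-1,1]^2$.

2) Fix smooth $1$-periodic functions $b$ and $\psi$ such that

- $|b'|\le2$, and $b'=-2$ on $[0,1/4]$;
- $0\le\psi\le1$, $\psi=0$ on $[1/12,1/6]$, and $\psi=1$ on $[1/4,1]$.

Then $b'-4\psi\le-2$ everywhere. Let $n=\lceil\varepsilon^{-2}\rceil$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-n,n]$ and to $0$ outside $[-n-1,n+1]$, with $|\chi'|\le2$. Define

$$f=\sin x+\varepsilon b(y),\qquad g=\frac{x^2}2-8\varepsilon^2\int_0^y\psi\chi,\qquad\theta_0=(-1,0).$$

We have $\Delta_g\le\frac12+8\varepsilon^2(n+1)\le10$. The other stated bounds are immediate.

Suppose that $|y_t|\le n$ and $E_t\le\varepsilon$ at a time where the flow inclusion holds. If $\nabla g\ne0$, then $v_t=\nabla f+\lambda\nabla g$ with $\lambda\ge0$. We have $|x|\le\varepsilon$ and $|\cos x+\lambda x|\le\varepsilon$, so $\lambda\ge1/(2\varepsilon)$. The second coordinate of $v_t$ is then

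$$\varepsilon b'-8\lambda\varepsilon^2\psi\le\varepsilon(b'-4\psi)\le-2\varepsilon,$$

a contradiction. If $\nabla g=0$, then $\psi(y_t)=0$ and so $b'(y_t)=-2$. Since $\partial_yg\le0$ everywhere, the second coordinate of $v_t$ is again at most $-2\varepsilon$. Hence $E_t>\varepsilon$ for almost every $t$ with $|y_t|\le n$.

To reach $|y|=n$, the flow must cross $n$ strips of the form $y\in j+(1/12,1/6)$ with $j\in\mathbb Z$. In these strips $\partial_yg=0$, so $\dot y=2\varepsilon$ for every choice of multiplier. The crossings take time at least $n/(24\varepsilon)\ge1/(24\varepsilon^3)$. $\square$

### 5.7 Proof of Proposition 3.9

*Proof of Proposition 3.9.* In the lexicographic case $U=\{\nabla g\ne0\}$. Join consecutive iterates by the segments $\theta_k-\tau v_k$, $0\le\tau\le\eta_k$, which lie in $B$. On the $k$-th segment put $u=\|v_k\|$ and $\lambda=\lambda_k$. For $\tau<\eta_k$, the step bounds give

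$$\begin{aligned}\dot r&\le-\phi(\theta_k)+L_g\tau u^2<0,\\ \|\nabla f+\lambda_k\nabla g-v_k\|&\le(L_f+\lambda_kL_g)\tau u\le u/4 .\end{aligned}$$

So $r$ strictly decreases and meets $\Sigma$ at finitely many times. Together with $\lambda_ku\ge\beta$, the second estimate gives (12).

If (A) holds at $\theta_k$, then $\dot s\le-u^2/2+L_f\tau u^2\le-u^2/4$. If (B) holds, then $\lambda_ku=\beta$ and $\dot s+\lambda_k\dot r\le-3u^2/4$.

Applying Lemma 5.1 to any finite number of segments gives $\sum_k\eta_k\|v_k\|\le8N_1R\le NR$. The last assertion follows from $\|\nabla g(\theta_k)\|\le H\|v_k\|/\beta$. $\square$

## 6 Multiple Constraints

Consider constraints $g_i\le c_i$ for $i=1,\dots,n$, where $f$ and all $g_i$ are definable and $C^1$. Apply a balanced barrier to the total violation

$$g=\tfrac12\sum_{i=1}^n[g_i-c_i]_+^2,\qquad c=0 .$$

This function is definable and $C^1$, so Theorem 3.4 and Corollary 3.5 apply. The total violation never increases, although individual violations may. Every bounded trajectory has finite length. For polynomial data, $N$ depends only on $d$, $n$ and the degrees.

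By Proposition 3.6(1), the limit $\theta_\infty$ is a critical point of the total violation. Suppose it is feasible and satisfies the Mangasarian–Fromovitz condition, meaning that no nontrivial nonnegative combination of the active gradients vanishes. Then it is a KKT point.

To see this, let $\xi=\lim_j\lambda_j\nabla g(\theta_j)\in\mathcal C(\theta_\infty)$ and write

$$\lambda_j\nabla g(\theta_j)=\sum_i\mu_{j,i}\nabla g_i(\theta_j),\qquad\mu_{j,i}=\lambda_j[g_i(\theta_j)-c_i]_+\ge0 .$$

For large $j$, only constraints active at $\theta_\infty$ occur. The vectors $\mu_j$ are bounded, since otherwise normalizing them would contradict the Mangasarian–Fromovitz condition. So $\xi$ lies in the convex cone generated by the active gradients. By Proposition 3.6, so does $-\nabla f(\theta_\infty)$.
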